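# Minimum Norm Solution of the Split System of Nonsmooth Minimization Problems: The Optimal Number of Proximal Evaluations When the Optimal Values Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a consistent split system of $m$ nonsmooth convex minimization problems in Hilbert spaces. Each function is accessed through its proximal operator, with one fixed parameter, and through its value at the proximal point. We construct a randomized algorithm whose iterates converge strongly, with probability one, to the minimum norm solution $\hat x$. It needs neither the norm of the linear operator $A$, nor a bound on $\|\hat x\|$, nor the optimal values of the functions. If $\|\hat x\|\le R$ and $\kappa=\max\{1,\|A\|\}R/\varepsilon$, then
$$O\big(m^{3/4}\kappa+m\kappa^{2/3}\big)$$
proximal evaluations suffice, on average, to bring the expected largest gap of the scaled Moreau–Yosida approximations down to $\varepsilon^2$. For $\kappa\ge8$ we prove that this order is optimal among all randomized methods, and that deterministic methods need order $m\kappa$ evaluations. Both lower bounds hold already for $A=I$ on $\ell_2$. The exponent $3/4$ is caused by the unknown optimal values and does not occur for feasibility problems.

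**MSC:** 90C25; 49J52; 65K10; 68Q25

**Keywords:** Split minimization; Minimum norm; Proximal point; Unknown optimal values; Oracle complexity

## 1. Introduction

Let $H$ be a real Hilbert space and let $f:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. When $f$ is nonsmooth, it is commonly minimized with the help of the following two objects [4, 19].

**Definition 1.1.** For $\lambda>0$, the Moreau–Yosida approximation of $f$ is
$$f_\lambda(x)=\min_{y\in H}\Big\{f(y)+\frac1{2\lambda}\|x-y\|^2\Big\}.$$
The point at which the minimum is attained is denoted by $\operatorname{prox}_{\lambda f}x$.

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. Let $f_1,\dots,f_N$ on $H_1$ and $g_1,\dots,g_M$ on $H_2$ be proper, convex and lower semicontinuous, where $N,M\ge1$. The *split system of minimization problems* (SSMP) asks for a point of
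$$\Omega=\Big\{x\in\bigcap_{i=1}^N\arg\min f_i:\ Ax\in\bigcap_{j=1}^M\arg\min g_j\Big\}.$$
When $\Omega\ne\emptyset$, we write $\hat x$ for its element of least norm.

For $N=M=1$, Moudafi and Thakur [16] adapted the step size of López et al. [15] and obtained weak convergence without knowledge of $\|A\|$. Strongly convergent versions appear in [1, 21], and Gebrie and Wangkeeree [8] treated systems. Gebrie, Taddele and Yimer [7, Theorem 3.2] proved that, for $\Omega\neq\emptyset$ and $M\ge2$, a self-adaptive algorithm converges strongly to $\hat x$. Each of its iterations evaluates all $N+M$ proximal operators, and the theorem does not bound the work needed for a given accuracy.

To discuss this work we fix $\lambda>0$, put $m=N+M$, and use the following settings.

**(A1)** $(F_i,B_i)=(\lambda f_i,I)$ for $i\le N$, and $(F_{N+j},B_{N+j})=(\lambda g_j,A)$ for $j\le M$. Also $\beta=\max\{1,\|A\|\}$.

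**(A2)** $\psi_i(x)=\min_y\{F_i(y)+\frac12\|y-B_ix\|^2\}$. These are the functions $\lambda(f_i)_\lambda$ and $\lambda(g_j)_\lambda\circ A$.

**(A3)** The *gap* and the *residual* of $x\in H_1$ are
$$G(x)=\max_i\big(\psi_i(x)-\min F_i\big),\qquad \operatorname{res}(x)=\max_i\|(I-\operatorname{prox}_{F_i})B_ix\|.$$

**(A4)** A *call* chooses one index $i$ and one point $y$, and receives $p=\operatorname{prox}_{F_i}y$ and $F_i(p)$.

If $G(x)\le\varepsilon^2$, then each $B_ix$ lies within $\sqrt2\varepsilon$ of an $\varepsilon^2$-minimizer of $F_i$. The proximity functions $l_i,h_j$ of [7], whose maximum is $\frac12\operatorname{res}^2$, are then also at most $\varepsilon^2$.

Let $\|\hat x\|\le R$ and $\kappa=\beta R/\varepsilon$. Nesterov's method [18], applied to $\sum_i\psi_i$, reaches $G\le\varepsilon^2$ with $O(m^{3/2}\kappa)$ calls. Accelerated variance reduction [14] lowers this to $O(m\kappa+m\log m)$ in expectation. Carmon, Jambulapati, Jin and Sidford [5, 6] developed faster methods for minimizing a maximum of convex functions. For convex feasibility, [5] gives $\sqrt m\,\kappa+m\kappa^{2/3}$ up to logarithmic factors. Such methods cannot be applied to $G$ directly, because the numbers $\min F_i$ are unknown. The largest gap of functions with a common minimizer is also studied in [12], by methods that use the optimal values.

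**Question.** How many calls does the SSMP require when the optimal values are unknown? Can that number be attained by an algorithm that converges strongly to $\hat x$ and does not know $\|A\|$?

We show that the worst-case number is of order
$$\mathcal C(\kappa)=m^{3/4}\kappa+m\kappa^{2/3},$$
and that the second question has a positive answer. Theorem 3.2 obtains the conclusion of [7, Theorem 3.2], with probability one, together with the bound $O(\mathcal C(\kappa))$. This is smaller than $m\kappa$ by a factor of order $\min\{m^{1/4},\kappa^{1/3}\}$. Theorem 4.1 gives the matching lower bound for $A=I$ on $\ell_2$ and $\kappa\ge8$. It also shows that no deterministic method, including that of [7], can do better than order $m\kappa$. Unlike the algorithm of [7], ours uses function values and solves auxiliary finite-dimensional convex programs. Only calls are counted.

The exponent $3/4$ comes from Lemma 3.3 and Example 4.2. Several of the tools are borrowed:

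- the accelerated proximal step of Güler [9] and the half-space of Haugazeau [11];
- accelerated steps on cutting-plane or proximal subproblems, as in [6, 13];
- a sampling estimate of the kind used in dual coordinate ascent [20];
- the inverse barrier potential of [2, 3];
- the hard functions of [10, 17] and the hidden chains of [5, 22].

Section 2 collects auxiliary facts. Section 3 contains the algorithm and its analysis, and Section 4 contains the lower bounds.

## 2. Preliminary

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $\mathbb B(v,\rho)$ for a closed ball. In estimates, $C$ denotes an absolute constant that may change from line to line.

**Lemma 2.1.** [4] *If $z=P_Cx$, then $\langle x-z,y-z\rangle\le0$ for all $y\in C$.*

**Lemma 2.2.** *Let $\Omega\neq\emptyset$. Each $\psi_i$ is convex and has the $\beta^2$-Lipschitz gradient $\nabla\psi_i=B_i^*(I-\operatorname{prox}_{F_i})B_i$. For $x\in H_1$ and $\delta=\operatorname{dist}(x,\Omega)$,*
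$$\|(I-\operatorname{prox}_{F_i})B_ix\|^2\le\delta\|\nabla\psi_i(x)\|,\qquad \operatorname{res}(x)\le\beta\delta,\qquad \tfrac12\operatorname{res}(x)^2\le G(x)\le\beta\delta\operatorname{res}(x).$$
*In particular, $G$ is convex and continuous, and $\Omega=\{G=0\}$.*

*Proof.* The gradient formula and the firm nonexpansiveness of $I-\operatorname{prox}_{F_i}$ are standard [4, Chapter 12]. Put $r=(I-\operatorname{prox}_{F_i})B_ix$ and $\bar x=P_\Omega x$. Firm nonexpansiveness gives $\|r\|^2\le\langle r,B_i(x-\bar x)\rangle$, which proves the first two inequalities. The definition of $\psi_i$ and its convexity give
$$\tfrac12\|r\|^2\le\psi_i(x)-\min F_i=\psi_i(x)-\psi_i(\bar x)\le\langle r,B_i(x-\bar x)\rangle .\qquad\blacksquare$$

Define $t_0=0$ and $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$. Then $t_k^2-t_k=t_{k-1}^2$ and $t_k\ge k/2$. The next estimate is essentially that of [9].

**Lemma 2.3.** *Let $F$ be proper, convex and lower semicontinuous, with a minimizer $y^*$. Starting from $p_0=z_0=y$, define*
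$$w_k=\frac{t_{k-1}^2p_{k-1}+t_kz_{k-1}}{t_k^2},\qquad p_k=\operatorname{prox}_Fw_k,\qquad z_k=z_{k-1}-t_k(w_k-p_k).\tag{2.1}$$
*Then $t_k^2(F(p_k)-\min F)+\frac12\|z_k-y^*\|^2\le\frac12\|y-y^*\|^2$ for all $k\ge1$.*

*Proof.* We may assume $\min F=0$. Since $w_k-p_k\in\partial F(p_k)$,
$$\begin{aligned}t_k^2F(p_k)-t_{k-1}^2F(p_{k-1})&\le\langle w_k-p_k,\ t_k^2p_k-t_{k-1}^2p_{k-1}-t_ky^*\rangle\\&=\langle z_{k-1}-z_k,z_k-y^*\rangle\le\tfrac12\|z_{k-1}-y^*\|^2-\tfrac12\|z_k-y^*\|^2,\end{aligned}$$
where the term containing $F(p_0)$ is omitted. Now sum over $k$. ∎

Fix $T>0$. For $\xi\in\mathbb R^m$ define
$$\Phi(\xi)=\min_{\mu>\max_i\xi_i}\Big\{\mu+\frac{T^2}{m}\sum_{i=1}^m\frac1{\mu-\xi_i}\Big\}.\tag{2.2}$$
With the unique minimizing $\mu$, put $\sigma_i(\xi)=\mu-\xi_i$ and $q_i(\xi)=T^2/(m\sigma_i(\xi)^2)$.

**Lemma 2.4.**

(i) *$\Phi$ is convex and continuously differentiable, and $\nabla\Phi(\xi)=q(\xi)$ is a probability vector. Moreover $\Phi(\xi)\ge\max_i\xi_i$, $\Phi(0)=2T$, and $\Phi(\xi+c\mathbf 1)=\Phi(\xi)+c$.*

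(ii) *If $0\le e_i\le\sigma_i(\xi)/2$ for all $i$, then $\Phi(\xi+e)\le\Phi(\xi)+2\langle q(\xi),e\rangle$.*

(iii) *$\sum_i1/\sigma_i(\xi)\le m/T$.*

*Proof.* The expression in braces in (2.2) is jointly convex in $(\mu,\xi)$, so $\Phi$ is convex. The minimizer is determined by $\sum_iq_i=1$ and is smooth in $\xi$ by the implicit function theorem. Differentiation gives $\nabla\Phi=q$, and the rest of (i) is immediate.

For (ii), keep the same $\mu$ and use $(\sigma_i-e_i)^{-1}-\sigma_i^{-1}\le2e_i/\sigma_i^2$. For (iii), write $1/\sigma_i=\sqrt{mq_i}/T$ and apply the Cauchy–Schwarz inequality. ∎

## 3. Main result

We work under a single assumption.

**Assumption 1:** $\Omega\ne\emptyset$.

The algorithm uses two procedures. The first estimates all the optimal values. It passes its starting point from one function to the next, so that a long run on one function brings the next starting point closer to every common minimizer.

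---

**Procedure A** (input: $v\in H_1$ and $s>0$)

Treat the group $i=1,\dots,N$ starting with $y=v$, and then the group $i=N+1,\dots,m$ starting with $y=Av$. For each $i$ in turn:

1. Run (2.1) with $F=F_i$ from $y$, until the first $k\ge1$ with $\|z_k-y\|\le st_k^2$.
2. Set $\nu_i=F_i(p_k)$ and replace $y$ by $\frac12(y+z_{k-1})$.

Return $\nu_1,\dots,\nu_m$.

---

The second procedure approximately minimizes $\max_i\varphi_i$ on a ball, for convex differentiable functions $\varphi_1,\dots,\varphi_m$. Put
$$a_k=k\min\{k,m\},\qquad W_k=a_1+\dots+a_k,\qquad W_0=0.$$
Since $a_j\ge j^2\min\{k,m\}/k$ for $j\le k$, we have
$$W_k\ge\tfrac13k^2\min\{k,m\},\qquad a_k^2/W_k\le3\min\{k,m\}.\tag{3.1}$$
The *model* $\underline\varphi_i\le\varphi_i$ is the maximum of the tangent planes of $\varphi_i$ stored so far. We write $\varphi$ and $\underline\varphi$ for the corresponding vectors in $\mathbb R^m$.

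---

**Procedure B** (input: $X=\mathbb B(v,\rho)$, $L>0$ and $K\in\mathbb N$)

Use (2.2) with $T=L\rho^2$. Put $\alpha=1/(1+3600m)$, $y_0=z_0=v$ and $E_0=0\in\mathbb R^m$. Store the tangent plane of each $\varphi_i$ at $v$.

For $k=1,\dots,K$, perform the following *epoch*. Define
$$Y_k(z)=\frac{W_{k-1}y_{k-1}+a_kz}{W_k},\qquad r=q(E_{k-1}),\qquad \theta_i=\tfrac12\min\{T,\sigma_i(E_{k-1})\}.$$
To *refresh* $i$ at $z$ means to store the tangent plane of $\varphi_i$ at $Y_k(z)$ and to set $w_i=z$.

**(a)** Let $z$ be the minimizer over $X$ of
$$J(u)=\Phi\big(W_k\underline\varphi(Y_k(u))-E_{k-1}\big)+\tfrac L2\|u-z_{k-1}\|^2.$$
Put $\xi=W_k\underline\varphi(Y_k(z))-E_{k-1}$, $q=q(\xi)$ and $S=\{i:q_i\ge1/m\}$.

**(b)** If some $i$ has not been refreshed in this epoch, or satisfies $La_k^2\|z-w_i\|^2>2W_k\theta_i$, refresh the least such $i$ at $z$ and return to (a).

**(c)** Otherwise, go to (d) with probability $\alpha$. With probability $1-\alpha$, draw $i$ with probabilities $\frac13(q_i+r_i+\frac1m)$, refresh it at $z$, and return to (a).

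**(d)** Set $z_k=z$ and $y_k=Y_k(z)$. Evaluate $e_i=W_k(\varphi_i(y_k)-\underline\varphi_i(y_k))$ for all $i$. Obtain $E_k$ from $E_{k-1}$ by adding $e_i$ to the $i$th coordinate for each $i\in S$.

Return $y_K$ and the final models.

---

**Algorithm 1**

**Initialization:** Put $x_0=v_1=0$ and $s_n=4^{-n}\operatorname{res}(0)$ for $n\geq0$. If $s_0=0$, then $\hat x=0$, and we take $x_n=0$ for all $n$. Otherwise perform the following stage for $n=1,2,\dots$.

**Step 1:** If $\operatorname{res}(v_n)\le s_n$, set $x_n=v_{n+1}=v_n$ and end the stage. Otherwise take an index $i$ attaining $\operatorname{res}(v_n)$ and put
$$b=b_0=\max\Big\{1,\frac{\|\nabla\psi_i(v_n)\|}{\operatorname{res}(v_n)}\Big\},\qquad\rho=\frac{s_n}{b_0},\qquad Q=H_1.$$

**Step 2:** Run Procedure A with $(v_n,s_n)$ and put $\varphi_i=\psi_i-\nu_i$ for all $i$.

**Step 3:** Let $K$ be the least integer with $W_K\ge72b\rho/s_n$. Run Procedure B afresh with $X=\mathbb B(v_n,\rho)$ and $L=b^2$. Abandon the run if it needs more than $50000\,mK$ calls.

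**Step 4:** Apply the first case that holds.

1. The run was completed and $\max_i\varphi_i(y_K)\le s_nb\rho$. Set $x_n=y_K$ and go to Step 5.
2. The run was completed and the polyhedron $\{\max_i\underline\varphi_i\le0\}$ does not meet $X$. Replace $Q$ by this polyhedron, double $\rho$, set $b=b_0$, and go to Step 3.
3. In every other case, double $b$ and go to Step 3.

**Step 5:** Let $v_{n+1}$ be the projection of $0$ onto $Q\cap\{z:\langle v_n,z-v_n\rangle\ge0\}$.

---

**Remark 3.1.** Algorithm 1 has no parameter other than $\lambda$. A value or a tangent plane of $\varphi_i$ costs one call, and each call needs at most one application of $A$ and one of $A^*$. The minimizer in (a) lies in $v$ plus the span of the stored gradients. Finding it is therefore a finite-dimensional problem that needs no further calls.

**Theorem 3.2.** *Under Assumption 1, the following hold for Algorithm 1.*

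(i) *With probability one, every stage is finite, $G(x_n)\to0$, and $\{x_n\}$ converges strongly to $\hat x=P_\Omega(0)$.*

(ii) *Let $R\ge\|\hat x\|$, $\varepsilon>0$ and $\kappa=\beta R/\varepsilon$. Let $n(\varepsilon)$ be the least $n\ge0$ with $17\beta Rs_n\le\varepsilon^2$. Then $\mathbb E\,G(x_n)\le\varepsilon^2$ for all $n\ge n(\varepsilon)$. The expected total number of calls needed to produce $x_{n(\varepsilon)}$ is at most*
$$C\big(m^{3/4}\kappa+m\kappa^{2/3}\big),$$
*where $C$ is an absolute constant.*

We first analyse the two procedures.

**Lemma 3.3.** *Let $\delta=\operatorname{dist}(v,\Omega)$. Procedure A makes at most $m+4m^{3/4}\sqrt{\beta\delta/s}$ calls, and*
$$0\le\nu_i-\min F_i\le s\beta\delta\qquad(i=1,\dots,m).$$

*Proof.* Take $y^*=P_\Omega v$ for the first group and $y^*=AP_\Omega v$ for the second. Then $y^*$ minimizes every function of its group, and initially $\|y-y^*\|\le\beta\delta$.

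Consider the run for $F_i$. Lemma 2.3 gives $\|z_k-y^*\|\le\|y-y^*\|$ for all $k$, so the run stops at some $k=k_i$. At that index,
$$t_k^2(\nu_i-\min F_i)\le\tfrac12\big(\|y-y^*\|^2-\|z_k-y^*\|^2\big)\le\|y-y^*\|\,\|z_k-y\|\le st_k^2\|y-y^*\|.\tag{3.2}$$

Since $k$ is the first stopping index, $\|z_{k-1}-y\|\ge st_{k-1}^2$. This holds trivially if $k=1$. Hence the new point $y^+=\frac12(y+z_{k-1})$ satisfies
$$\begin{aligned}\|y^+-y^*\|^2&=\tfrac12\|y-y^*\|^2+\tfrac12\|z_{k-1}-y^*\|^2-\tfrac14\|z_{k-1}-y\|^2\\&\le\|y-y^*\|^2-\tfrac1{64}s^2(k_i-1)^4.\end{aligned}\tag{3.3}$$
Thus $\|y-y^*\|\le\beta\delta$ throughout, and (3.2) gives the bound on $\nu_i$.

Summing (3.3) over both groups gives $\sum_i(k_i-1)^4\le128\beta^2\delta^2/s^2$. By Hölder's inequality,
$$\sum_i(k_i-1)\le m^{3/4}\Big(\sum_i(k_i-1)^4\Big)^{1/4}\le4m^{3/4}\sqrt{\beta\delta/s}.\qquad\blacksquare$$

**Lemma 3.4.** *Suppose that each $\varphi_i$ is convex with $L$-Lipschitz gradient. Then Procedure B makes at most $6250\,mK$ calls in expectation, and*
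$$\mathbb E\Big[\max_i\varphi_i(y_K)-\min_{u\in X}\max_i\underline\varphi_i(u)\Big]\le\frac{9L\rho^2}{W_K}.\tag{3.4}$$
*The quantity in brackets is nonnegative.*

*Proof.* Nonnegativity follows from $y_K\in X$ and $\underline\varphi_i\le\varphi_i$. Adding the same constant to all $\varphi_i$ changes neither the run nor (3.4). We may therefore assume that $\min_X\max_i\varphi_i=0$.

Within an epoch the models only increase, and so does $\min_XJ$. Let $\Delta_k$ be its total increase during epoch $k$.

Consider any visit to (a). By the optimality condition and the subdifferential chain rule, there are affine functions $\ell_i\le\underline\varphi_i$, with equality at $Y_k(z)$, such that $\ell=\sum_iq_i\ell_i$ satisfies
$$a_k\big(\ell(u)-\ell(z)\big)+L\langle z-z_{k-1},u-z\rangle\ge0\qquad(u\in X).\tag{3.5}$$
We shall also use repeatedly the gradient inequality
$$\Phi(\xi')\ge\Phi(\xi)+\langle q,\xi'-\xi\rangle\qquad(\xi'\in\mathbb R^m).\tag{3.6}$$

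*Part 1: the refreshes in (b).* Suppose that (b) refreshes an index $i$ that was already refreshed in this epoch. The point $w_i$ minimized an earlier and smaller function $J$, which was $L$-strongly convex. Since that time, $\min_XJ$ has therefore increased by at least
$$\tfrac L2\|z-w_i\|^2>\frac{W_k\theta_i}{a_k^2}\ge\frac{\theta_i}{3k}.$$
For fixed $i$ these time intervals are disjoint. Lemma 2.4(iii) gives $\sum_i1/\theta_i\le4m/T$. So the number of refreshes in (b) during epoch $k$ is at most
$$m+12mk\Delta_k/T.\tag{3.7}$$
Since $\underline\varphi\le\varphi$, the value $\min_XJ$ is bounded above, and this number is finite. Hence the epoch ends almost surely. The expected number of its refreshes in (c) is $(1-\alpha)/\alpha=3600m$.

*Part 2: the refreshes in (c).* At a visit to (c), put
$$e_i=W_k(\varphi_i-\underline\varphi_i)(Y_k(z)),\qquad d=\sum_iq_ie_i+\sum_{i\in S}r_ie_i.$$
The model contains the tangent plane at $Y_k(w_i)$, and no index qualified in (b). Therefore
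$$0\le e_i\le\frac{La_k^2}{2W_k}\|z-w_i\|^2\le\theta_i,\qquad 0\le d\le T.\tag{3.8}$$

Suppose that $i$ is drawn. Let $\ell_i^+$ be the new tangent plane and put $g=\nabla\ell_i^+-\nabla\ell_i$. The function $\varphi_i-\ell_i$ is nonnegative and has an $L$-Lipschitz gradient, so $\|g\|^2\le2Le_i/W_k$.

Take $t=\frac16\min\{q_i,1/m\}$. The new model of $\varphi_i$ dominates $\ell_i+(t/q_i)(\ell_i^+-\ell_i)$. By (3.6), (3.5) and (3.1), the new function $J^+$ satisfies, for $u\in X$,
$$\begin{aligned}J^+(u)&\ge J(z)+\tfrac L2\|u-z\|^2+te_i+ta_k\langle g,u-z\rangle\\&\ge J(z)+te_i-t^2\frac{a_k^2}{W_k}e_i\ \ge\ J(z)+\tfrac1{12}e_i\min\{q_i,1/m\}.\end{aligned}$$
We have $(q_i+1/m)\min\{q_i,1/m\}\ge q_i/m$ for all $i$, and $\min\{q_i,1/m\}=1/m$ for $i\in S$. Thus a draw raises $\min_XJ$ by at least $d/(36m)$ in conditional expectation.

Let $d_k$ be the value of $d$ at the last visit to (c) in epoch $k$. Let $V_k$ be the sum of $d$ over all visits to (c) in that epoch. Each visit is the last with conditional probability $\alpha$. Hence $\mathbb Ed_k=\alpha\,\mathbb EV_k$ and $\mathbb E\Delta_k\ge(1-\alpha)\mathbb EV_k/(36m)$, which gives
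$$\mathbb Ed_k\le\mathbb E\Delta_k/100.\tag{3.9}$$

*Part 3: an energy estimate.* Let $\xi_k$ and $\ell^k$ be the final $\xi$ and $\ell$ of epoch $k$. Below, $q,r,e,S$ also refer to the end of that epoch. Define
$$U_k=\Phi(W_k\varphi(y_k)-E_k),\qquad\gamma_k=\Phi(\xi_k)-U_{k-1},\qquad\Gamma_k=\sum_{j\le k}\gamma_j,$$
$$Z_k=\tfrac L2\|z_k-z_{k-1}\|^2,\qquad D=\sum_{k\le K}d_k.$$
Apply (3.6) with $\xi'=W_{k-1}\varphi(y_{k-1})-E_{k-1}$. This gives
$$\gamma_k\le W_k\ell^k(y_k)-W_{k-1}\ell^k(y_{k-1})=a_k\ell^k(z_k).\tag{3.10}$$
Together with (3.5), it yields
$$\gamma_k+Z_k\le a_k\ell^k(u)+\tfrac L2\big(\|u-z_{k-1}\|^2-\|u-z_k\|^2\big)\qquad(u\in X).$$
Summing, we obtain, in terms of the final models,
$$\Gamma_k+\sum_{j\le k}Z_j\le W_k\max_i\underline\varphi_i(u)+\frac T2\qquad(u\in X).\tag{3.11}$$

The vector $W_k\varphi(y_k)-E_k$ is obtained from $\xi_k$ by adding $e_i$ in the coordinates $i\notin S$. In these coordinates $\sigma_i(\xi_k)>T\ge2e_i$. So (3.8) and Lemma 2.4(ii) give
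$$U_k\le\Phi(\xi_k)+2\sum_{i\notin S}q_ie_i,\qquad\Phi(E_k)\le\Phi(E_{k-1})+2\sum_{i\in S}r_ie_i.\tag{3.12}$$
Since $U_0=\Phi(E_0)=2T$, it follows that
$$0\le W_k\max_i\varphi_i(y_k)\le U_k+\Phi(E_k)\le\Gamma_k+\Lambda,\qquad\text{where }\Lambda=4T+2D.\tag{3.13}$$
In (3.11), take for $u$ a minimizer of $\max_i\varphi_i$ on $X$. With (3.13) this gives
$$-\Lambda\le\Gamma_k\le\frac T2\quad(0\le k\le K),\qquad\sum_{k\le K}Z_k\le\frac T2+\Lambda.\tag{3.14}$$

*Part 4: the sum of the $\Delta_k$.* On $X$, each $\varphi_i$ exceeds its tangent plane at $v$ by at most $T/2$. Hence $\Delta_1\le T/2$.

Put $\omega_k=a_{k+1}/a_k$. This sequence is nonincreasing and lies in $[1,4]$. At the start of epoch $k+1$, we apply (3.6), (3.5) and (3.10) with the final data of epoch $k$. For $u\in X$ they give
$$\begin{aligned}J(u)&\ge\Phi(\xi_k)-\sum_{i\in S}q_ie_i+a_{k+1}\ell^k(u)+\tfrac L2\|u-z_k\|^2\\&\ge\Phi(\xi_k)-\sum_{i\in S}q_ie_i+\omega_k\gamma_k-\omega_kL\langle z_k-z_{k-1},u-z_k\rangle+\tfrac L2\|u-z_k\|^2\\&\ge\Phi(\xi_k)-\sum_{i\in S}q_ie_i+\omega_k\gamma_k-\omega_k^2Z_k.\end{aligned}$$
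At the end of epoch $k+1$, we have $\min_XJ=U_k+\gamma_{k+1}+Z_{k+1}$. Using (3.12), we find
$$\Delta_{k+1}\le\gamma_{k+1}-\omega_k\gamma_k+Z_{k+1}+16Z_k+2d_k.$$

Summation by parts and (3.14) give $\sum_{k<K}(\omega_k-1)\gamma_k\ge-3\Lambda$. Also $\gamma_K\le T/2+\Lambda$ and $\gamma_1\ge-\Lambda$. Consequently
$$\sum_{k<K}(\gamma_{k+1}-\omega_k\gamma_k)=\gamma_K-\gamma_1-\sum_{k<K}(\omega_k-1)\gamma_k\le\frac T2+5\Lambda,$$
and therefore
$$\sum_{k\le K}\Delta_k\le T+5\Lambda+17\Big(\frac T2+\Lambda\Big)+2D\le98T+46D.$$

By (3.8), $D\le KT$, so both sides have finite expectation. Now (3.9) gives $\mathbb E\sum_k\Delta_k\le200T$ and $\mathbb ED\le2T$.

By (3.11) and (3.13), the bracket in (3.4) is at most $(\frac92T+2D)/W_K$. This proves (3.4). Finally, by (3.7), the expected number of calls is at most
$$m+(m+3600m+m)K+2400\,mK\le6250\,mK.\qquad\blacksquare$$

*Proof of Theorem 3.2.* We may assume $s_0>0$.

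*The centres $v_n$.* On $\Omega$ we have $\underline\varphi_i\le\varphi_i=\min F_i-\nu_i\le0$. Thus every set $Q$ contains $\Omega$. By induction and Lemma 2.1, the half-space $\{z:\langle v_n,z-v_n\rangle\ge0\}$ also contains $\Omega$. Each point $z$ of this half-space satisfies $\|z\|^2\ge\|v_n\|^2+\|z-v_n\|^2$. Taking $z=\hat x$ and $z=v_{n+1}$, we obtain
$$\|v_n\|\le\|\hat x\|,\qquad\operatorname{dist}(v_n,\Omega)\le\|\hat x\|,\qquad\sum_n\|v_{n+1}-v_n\|^2\le\|\hat x\|^2.\tag{3.15}$$

*One stage.* Condition on the history before stage $n$, and write $s=s_n$ and $\delta=\operatorname{dist}(v_n,\Omega)$. If the stage ends in Step 1, it uses $m$ calls, and $G(x_n)\le s\beta\delta$ by Lemma 2.2.

Suppose that it does not end there. Then $b_0\le\beta$, and Lemma 2.2 gives $\delta\ge\operatorname{res}(v_n)/b_0>s/b_0$. So the first radius is less than $\delta$. A radius is doubled only when its ball misses $\Omega$. Hence all radii used belong to the set $\{2^js/b_0:j\ge0\}\cap(0,2\delta]$, whose elements sum to at most $4\delta$.

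Consider a run of Step 3 with $b\ge\beta$. Apply Lemma 3.4 and use Markov's inequality twice. With conditional probability at least $3/4$, the run is completed and
$$\max_i\varphi_i(y_K)-\min_X\max_i\underline\varphi_i\le\frac{72b^2\rho^2}{W_K}\le sb\rho.$$
On this event, case 1 or case 2 of Step 4 applies.

Let $b_*\le2\beta$ be the least number $2^jb_0$, $j\ge0$, that is at least $\beta$. Let $b(\rho)$ be the last value of $b$ used with radius $\rho$. Given that this radius is reached, $\mathbb P(b(\rho)\ge2^jb_*)\le4^{-j}$. Hence the stage is finite almost surely, and
$$\mathbb E\,b(\rho)\le2b_*\le4\beta.\tag{3.16}$$
By Lemma 3.3 and the test in case 1, $G(x_n)\le s\beta\delta+s\sum_\rho\rho\,b(\rho)$, where the sum is over the radii used. Therefore
$$\mathbb E\,G(x_n)\le17s\beta\delta.\tag{3.17}$$

To count the calls, put $\mathcal K(t)=mt^{1/3}+\sqrt{mt}$. This function is concave, and $2^{1/3}\le\mathcal K(2t)/\mathcal K(t)\le2^{1/2}$. Since $b\rho/s\ge1$ always, (3.1) shows that one run of Step 3 costs at most $C\mathcal K(b\rho/s)$ calls. The runs with a given radius thus cost at most $C\mathcal K(b(\rho)\rho/s)$ in total. By (3.16) and Jensen's inequality, their expected cost is at most $C\mathcal K(\beta\rho/s)$. We sum over the radii and add the cost of Steps 1 and 2. The expected cost of the stage is then at most
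$$2m+4m^{3/4}\sqrt{\beta\delta/s}+C\mathcal K(\beta\delta/s).\tag{3.18}$$

*Proof of (ii).* By (3.15) and (3.17), $\mathbb E\,G(x_n)\le17\beta Rs_n$ for $n\ge1$. The same bound holds for $n=0$ by Lemma 2.2. This proves the accuracy claim.

Put $\kappa_n=\sqrt{\beta R/s_n}=2^n\kappa_0$. Lemma 2.2 gives $\kappa_0\ge1$. By (3.18), stage $n$ costs at most $C\,\mathcal C(\kappa_n)$ calls in expectation. These bounds grow geometrically, so the total cost up to $x_n$ is of the same order. If $n(\varepsilon)=0$, no call is needed. Otherwise the minimality of $n(\varepsilon)$ gives $\kappa_{n(\varepsilon)}^2<68\kappa^2$, and (ii) follows.

*Proof of (i).* Since $\sum_n\mathbb E\,G(x_n)<\infty$, we have $G(x_n)\to0$ almost surely. Fix a realization on which this holds and all stages are finite.

If the radius was never doubled in stage $n$, then $\|x_n-v_n\|\le s_n$. Otherwise let $\rho$ be the final radius. The final set $Q$ contains $v_{n+1}$ and misses $\mathbb B(v_n,\rho/2)$, so
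$$\|x_n-v_n\|\le\rho<2\|v_{n+1}-v_n\|.$$
By (3.15), $\|x_n-v_n\|\to0$ and $\limsup_n\|x_n\|\le\|\hat x\|$.

Both $G$ and the norm are weakly lower semicontinuous. Every weak cluster point of $\{x_n\}$ therefore lies in $\Omega$ and has norm at most $\|\hat x\|$, so it equals $\hat x$. Thus $x_n\rightharpoonup\hat x$. Together with $\limsup_n\|x_n\|\le\|\hat x\|$, this gives $\|x_n-\hat x\|\to0$. ∎

**Remark 3.5.** Suppose that the optimal values are known, as they are for indicator functions. We may then take $\nu_i=\min F_i$ in Step 2. The middle term of (3.18) disappears, and the bound becomes $C(\sqrt m\,\kappa+m\kappa^{2/3})$, the order found in [5] up to logarithms. The next section shows that this saving is impossible when the values are unknown.

## 4. Lower bounds

A *method* chooses its calls and its output $x$ by arbitrary measurable rules, based on the earlier answers and, if it is randomized, on a random seed. It may know $A$, $R$ and $\varepsilon$, and it may query any point.

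**Theorem 4.1.** *Let $H_1=H_2=\ell_2$, $A=I$, $N,M\ge1$, $\lambda>0$ and $\kappa=R/\varepsilon\ge8$.*

(i) *For every randomized method that makes at most $\frac1{200}(m^{3/4}\kappa+m\kappa^{2/3})$ calls, there is a consistent SSMP with $\|\hat x\|\le R$ on which $\mathbb P(G(x)>\varepsilon^2)\ge\frac12$.*

(ii) *For every deterministic method that makes at most $m\kappa/36$ calls, there is a consistent SSMP with $\|\hat x\|\le R$ on which $G(x)>\varepsilon^2$.*

It is enough to construct the functions $F_i$, since division by $\lambda$ gives the $f_i$ and $g_j$. Write $\mathbb B=\mathbb B(0,R)$, and let $\iota_C$ denote the indicator function of a set $C$. We run the method against simulated answers and use two observations.

**(S1)** If $F\ge\widetilde F$, $p=\operatorname{prox}_{\widetilde F}y$ and $F(p)=\widetilde F(p)$, then $p=\operatorname{prox}_Fy$. The answer supplied by $\widetilde F$ is then the true answer for $F$.

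**(S2)** Our random instances are built from a uniformly random orthonormal system of $k$ vectors in the span of the first $d$ coordinates. The system is independent of all other random choices. We call a vector *unused* until it first occurs in a function that supplies a simulated answer.

Consider the following points of $\mathbb B$: the projections onto $\mathbb B$ of the queries and of the output, and the simulated proximal points. Fix one of them, $w$, by its position in the run, and fix a vector $u$ of the system. The event that $u$ is unused when $w$ is produced is determined by the random choices other than $u$, and so is $w$ on this event. Given those choices, $u$ is uniform on the unit sphere of a subspace of dimension $d-k+1$. By Chebyshev's inequality,
$$\mathbb P\big(u\text{ is unused and }|\langle u,w\rangle|>\eta\big)\le\frac{R^2}{\eta^2(d-k+1)}.$$
The number of pairs $(u,w)$ is bounded independently of $d$. So, for any $\eta>0$ and $d$ large enough, none of these events occurs with probability at least $5/6$. We then call the run *$\eta$-regular*.

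**Example 4.2** (one function has a lower optimal value). Let $n\ge1$, and let $u_{i,t}$, for $i\le m$ and $t\le n$, be a random orthonormal system. Choose $i_*$ uniformly in $\{1,\dots,m\}$. Put
$$h=\frac R{\sqrt{5mn}},\qquad\eta=\frac h{5(n+1)},\qquad h_{i_*}=2\sqrt m\,h,\qquad h_i=h\quad(i\ne i_*),$$
and define
$$F_i(y)=\iota_{\mathbb B}(y)+\eta\max\Big\{\max_{t\le n}\big(\langle u_{i,t},y\rangle-5t\eta\big),\,-h_i\Big\}.$$
The point $-\sum_{i,t}h_iu_{i,t}$ has squared norm $n\sum_ih_i^2\le5mnh^2=R^2$. It minimizes every $F_i$, and $\min F_i=-\eta h_i$.

*Claim: a method making at most $mn/4$ calls has $G(x)>R^2/(50\sqrt m\,n^2)$ with probability at least $1/2$.*

For $t\le n$, answer the $t$th call to index $i$ using
$$\widetilde F_{i,t}=\iota_{\mathbb B}+\eta\max_{j\le t}\big(\langle u_{i,j},\cdot\rangle-5j\eta\big)\le F_i.$$
Answer later calls to $i$ using the formula for $F_i$ with $h$ in place of $h_i$. This simulation does not depend on $i_*$.

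Each of these functions, and each $F_i$, is $\iota_{\mathbb B}$ plus a convex $\eta$-Lipschitz function. Its proximal point at $y$ has the form $p=P_{\mathbb B}(y-g)$ with $\|g\|\le\eta$. Hence $\|p-P_{\mathbb B}y\|\le\eta$.

Consider the $t$th call to $i$, with $t\le n$, in an $\eta$-regular run. The vectors $u_{i,j}$ with $j\ge t$ are unused when the query is made. So the simulated answer satisfies $|\langle u_{i,j},p\rangle|\le2\eta$ for $j\ge t$. At $p$, the $t$th affine piece is therefore at least $-(5t+2)\eta$. The later pieces and the constant $-h_i$ are at most $-(5t+3)\eta$. By (S1), the answer is true. Later answers are true whenever $i\ne i_*$.

At most $m/4$ indices are called $n$ or more times. So, with probability at least $1-\frac14-\frac16>\frac12$, the run is $\eta$-regular and $i_*$ is called fewer than $n$ times. In that case all answers are true, and $u_{i_*,n}$ is unused at the end. For $p=\operatorname{prox}_{F_{i_*}}x$ we then have
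$$\psi_{i_*}(x)\ge F_{i_*}(p)\ge-(5n+2)\eta^2\ge-\eta h.$$
Consequently
$$G(x)\ge(2\sqrt m-1)\eta h>\sqrt m\,\eta h=\frac{R^2}{25\sqrt m\,n(n+1)}\ge\frac{R^2}{50\sqrt m\,n^2},$$
which proves the claim.

**Example 4.3** (a hidden chain, adapted from [5, 22]). Let $u_1,\dots,u_n$ be orthonormal and put $u_0=0$. Let $a=R/\sqrt n$, $\eta=a/(8n)$, $c_1=-a$, and $c_t=2\eta$ for $t\ge2$. For nonempty sets $J_t\subset\{1,\dots,m\}$, define
$$L_t=\{y:\langle u_{t-1}-u_t,y\rangle\le c_t\},\qquad C_i^t=\mathbb B\cap\bigcap_{j\le t,\ i\in J_j}L_j,\qquad F_i=\iota_{C_i^n}.$$
The point $a\sum_tu_t$ is a solution of norm $R$. For an output $x$, put $x'=P_{\mathbb B}x$. Then
$$G(x)=\tfrac12\max_i\operatorname{dist}(x,C_i^n)^2\ge\tfrac12\max_i\operatorname{dist}(x',C_i^n)^2.$$
Let $\delta_t=\max\{0,\langle u_{t-1}-u_t,x'\rangle-c_t\}$. Telescoping shows that
$$|\langle u_n,x'\rangle|\le\eta\quad\Longrightarrow\quad\sum_t\delta_t\ge a-2n\eta=\tfrac34a.\tag{4.1}$$

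*Claim (a): for a suitable random instance, a method making at most $mn/16$ calls has $G(x)\ge9R^2/(64n^3)$ with probability at least $1/2$.*

Take the $u_t$ random and $J_t=\{j_t\}$. Here $j_1$ is uniform, and each later $j_t$ is uniform among the indices other than $j_{t-1}$. The simulation keeps a counter $t$, initially $0$. At a call to $i$, it first increases $t$ by one if $t<n$ and $i=j_{t+1}$. It then answers using $\iota_{C_i^t}$.

After this update, either $t=n$ or $i\ne j_{t+1}$. For $j\ge t+2$, the vectors $u_{j-1}$ and $u_j$ are unused. Thus, in an $\eta$-regular run, the answer lies in $C_i^n$, and it is true by (S1).

Condition on the seed, the vectors and $j_1,\dots,j_{t-1}$. The indices called while the method waits for the $t$th increase form a fixed sequence. So this increase occurs after a wait of fewer than $m/4$ calls with probability at most $1/4$. The expected number of such short waits is therefore at most $n/4$.

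To reach $t=n$ within $mn/16$ calls, at least $3n/4$ waits must be short. By Markov's inequality, this has probability at most $1/3$. Hence, with probability at least $1-\frac13-\frac16=\frac12$, the run is $\eta$-regular and $u_n$ is unused. Then (4.1) gives some $\delta_t\ge3a/(4n)$. Since $\operatorname{dist}(x',L_t)\ge\delta_t/\sqrt2$, we get $G(x)\ge\delta_t^2/4$, and the claim follows.

*Claim (b): for every deterministic method making at most $n\lfloor m/2\rfloor$ calls, some instance has $G(x)\ge9R^2/(256n^2)$.*

Divide the calls into $n$ consecutive blocks of at most $\lfloor m/2\rfloor$ calls. In block $t$, answer using $\iota_{C_i^{t-1}}$. After that block, let $J_t$ be the set of indices not called in it, so that $|J_t|\ge m/2$. Then choose a unit vector $u_t$ orthogonal to the earlier vectors, to all answers so far and, if $t=n$, to $x'$.

An answer for index $i$ in block $t$ lies in every $L_j$ with $j>t$, and $i\notin J_t$. So the answer is true by (S1).

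If $y\in C_i^n$ and $i\in J_t$, then $\delta_t\le|\langle u_{t-1}-u_t,x'-y\rangle|$. Bessel's inequality gives $\sum_{t:\,i\in J_t}\delta_t^2\le4\operatorname{dist}(x',C_i^n)^2$. Averaging over $i$ and using (4.1), we obtain
$$G(x)\ge\frac1{16}\sum_t\delta_t^2\ge\frac{9a^2}{256n}=\frac{9R^2}{256n^2}.$$

*Proof of Theorem 4.1.* For (ii), take $n=\lfloor\kappa/6\rfloor\ge\kappa/12$ in Claim (b), and note that $\lfloor m/2\rfloor\ge m/3$.

For (i), take $n=\lfloor\kappa^{2/3}/2\rfloor$ in Claim (a). This covers every budget up to $m\kappa^{2/3}/64$. If $\kappa\ge8m^{1/4}$, then Example 4.2 with $n=\lfloor\kappa/(8m^{1/4})\rfloor$ covers every budget up to $m^{3/4}\kappa/64$. If $\kappa<8m^{1/4}$, then $m^{3/4}\kappa<8m\le2m\kappa^{2/3}$.

In both cases the budget $\mathcal C(\kappa)/200$ is covered. The failure probability is at least $1/2$ on average over the random instance, and hence for some fixed instance. ∎

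**Remark 4.4.** **(i)** Apply Theorem 3.2(ii) with $\varepsilon^2/8$ in place of $\varepsilon^2$, and use Markov's inequality twice. This yields $G(x)\le\varepsilon^2$ with probability at least $3/4$ within a fixed budget $C\,\mathcal C(\kappa)$. So the upper and lower bounds agree up to an absolute constant.

**(ii)** Suppose that $M\ge\max\{2,N\}$. Take $A=\beta I$ with $\beta\geq1$ and $f_i=0$, and use the examples with radius $\beta R$ for the functions $\lambda g_j$. This shows that the dependence on $\beta$ is also optimal in this case.

**(iii)** By Remark 3.5 and Theorem 4.1, when $m\le\kappa^{2/3}$, not knowing the optimal values raises the complexity by a factor of order at least $m^{1/4}$.

## Conclusions

Algorithm 1 converges strongly, with probability one, to the minimum norm solution of every consistent SSMP. It does so without knowledge of the operator norm or of the optimal values. Its expected number of calls, $O(m^{3/4}\kappa+m\kappa^{2/3})$, is optimal for the gap $G$ in the sense of Theorem 4.1.

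The result concerns the number of calls. We have not optimized the constants, counted the cost of the auxiliary programs, or tested the algorithm numerically. We leave open whether the same bound can be reached without function values. We also do not determine the optimal dependence on $m$ under the weaker requirement $\operatorname{res}(x)\le\varepsilon$.
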